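\documentclass[11pt, a4paper]{article}
\usepackage{a4wide, natbib, amsmath, amsthm, amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of consistency for nonparametric data segmentation via joint characteristic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NP-MOJO procedure of McGonigle and Cho detects multiple changes in the distribution and the serial dependence of a multivariate time series. We give a short, self-contained proof of their consistency theorem. Writing the detector as the squared norm of a moving sum, we need only one tail bound for sums over intervals and one comparison between nearby locations. The proof uses neither $V$-statistic theory nor a mixing condition. It also improves the localisation rate, from $\sqrt{G\log n}$ to $\log n$ under geometrically decaying dependence, where $G$ is the bandwidth. Under slower decay, the original statement admits some polylogarithmic bandwidths at which we show that no estimator satisfies its conclusion. Our proof covers all the remaining bandwidths.
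\end{abstract}

\section{Introduction}

Data segmentation concerns the estimation of the number and locations of changes in a time series. Moving sum procedures for changes in the mean are well understood \citep{EK, CK}. For changes in the joint distribution of a series and its lagged values, \cite{MC}, henceforth MC, introduce the moving sum procedure NP-MOJO. Their main result, Theorem~1, establishes its consistency under serial dependence. (We refer throughout to the arXiv version of MC.)

MC treat the detector as a $V$-statistic. They compute its mean through a nonstationary Hoeffding decomposition and the moment bounds of \cite{HP}. They control its fluctuations by applying the Bernstein inequality of \cite{Xu}, a substantial result in the line of \cite{MPR}, to each diagonal of the kernel matrix. A grid of further comparisons then identifies the local maximisers. We are not aware of another proof.

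A different strategy is to regard a distributional change as a mean change in a Hilbert space \citep{Gretton, ACH}. The closest work in this direction is \cite{GA}, who obtain a logarithmic localisation rate for a penalised kernel method under independence; see \cite{JD} for $m$-dependent data. We also mention \cite{KDW}, who analyse multiscale scans of dependent Banach-valued data through H\"olderian invariance principles. These results concern other estimators under other assumptions.

We apply this strategy to NP-MOJO. Before it is squared, the detector is linear in the embedded observations, so there is no $V$-statistic bias to compute. A single comparison then gives both the number and the locations of the estimators. The tail bound that we require is proved in full, by a covering argument (Lemma~\ref{lem:tail}), and no external concentration inequality is invoked.

Theorem~\ref{thm:main} gives the result of MC with a faster rate and without their mixing and continuity assumption. There is one qualification. When the dependence decays more slowly than geometrically, we impose a polylogarithmic lower bound on the bandwidth which is absent from their statement. Their proof implicitly needs a stronger bound (Remark~\ref{rem:bandwidth}), and Theorem~\ref{thm:lower} shows that the statement is false whenever ours is violated.

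\section{Model and measure of discrepancy}

We work in the setting of MC. Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be i.i.d.\ and let $0=\theta_0<\theta_1<\cdots<\theta_{q+1}=n$. The $\mathbb R^p$-valued observations are
\begin{equation}\label{eq:model}
X_t=X_t^{(j)} \text{ \ for \ } \theta_j<t\le\theta_{j+1}, \quad\text{where}\quad X_t^{(j)}=g^{(j)}(\varepsilon_t,\varepsilon_{t-1},\ldots)
\end{equation}
with measurable $g^{(j)}$. The dimension $p$ is fixed, while $q$, $\theta_j$ and $g^{(j)}$ may vary with $n$. For a fixed lag $\ell\ge0$, put $Y_t=(X_t,X_{t+\ell})$ and $Y_t^{(j)}=(X_t^{(j)},X_{t+\ell}^{(j)})$, and let $\phi_\ell^{(j)}$ be the characteristic function of $Y_1^{(j)}$. Given a weight function $w\ge0$, the size of the $j$-th change is
\[
d_\ell^{(j)}=\int_{\mathbb R^{2p}}\big|\phi_\ell^{(j)}(u)-\phi_\ell^{(j-1)}(u)\big|^2w(u)\,du .
\]
The kernel associated with $w$ is $h(x,y)=h_0(x-y)$, where
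\begin{equation}\label{eq:kernel}
h_0(0)-h_0(y)=\int_{\mathbb R^{2p}}\{1-\cos\langle u,y\rangle\}\,w(u)\,du .
\end{equation}
This is the identity linking $h$ to $w$ in Lemma~2 of MC, written for two point masses.

Let $\mc H$ be the complex space $L^2(w)$, regarded as a real separable Hilbert space, and define $\Phi(y)\in\mc H$ by $\Phi(y)(u)=e^{\imath\langle u,y\rangle}-1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ both in $\mc H$ and in Euclidean space. The next lemma is the standard feature representation of a kernel; see \cite{Gretton} and Remark~1 of MC.

\begin{lemma}\label{lem:embed}
Let $h$ be bounded and continuous, and set $\mu^{(j)}=\E\Phi(Y_1^{(j)})$ and $\psi_j=\mu^{(j)}-\mu^{(j-1)}$. Then
\[
\|\Phi(x)-\Phi(y)\|^2=2\{h_0(0)-h(x,y)\} \quad\text{and}\quad d_\ell^{(j)}=\|\psi_j\|^2 .
\]
Moreover, $\sum_{s,t}a_sa_th(y_s,y_t)=\|\sum_ta_t\Phi(y_t)\|^2$ for finitely many real $a_t$ with $\sum_ta_t=0$.
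\end{lemma}

\section{Methodology}

\subsection{The NP-MOJO procedure}

For a bandwidth $G>\ell$ and $G\le k\le n-G$, the detector of MC is
\[
T_\ell(G,k)=\frac1{(G-\ell)^2}\sum_{s,t=k+1}^{k+G-\ell}\big\{h(Y_{s-G},Y_{t-G})+h(Y_s,Y_t)-2h(Y_{s-G},Y_t)\big\}.
\]
By Lemma~\ref{lem:embed},
\begin{equation}\label{eq:norm}
T_\ell(G,k)=\frac{\|A_k\|^2}{(G-\ell)^2},\quad\text{where}\quad A_k=\sum_{t=k+1}^{k+G-\ell}\{\Phi(Y_t)-\Phi(Y_{t-G})\}.
\end{equation}
Fix $\eta\in(0,1)$ and a threshold $\zeta>0$. The set of estimators $\wh\Theta_\ell$ consists of all $\wh\theta$ with
\begin{equation}\label{eq:rule}
T_\ell(G,\wh\theta)>\zeta\quad\text{and}\quad\wh\theta=\operatorname*{arg\,max}_{k:\,|k-\wh\theta|\le\eta G}T_\ell(G,k),
\end{equation}
and $\wh q_\ell=|\wh\Theta_\ell|$. In the event of a tie, the arg\,max denotes the leftmost maximiser.

\subsection{Theoretical properties}

Let $\mc I_\ell=\{1\le j\le q:\,d_\ell^{(j)}>0\}$ and $q_\ell=|\mc I_\ell|$. For a function $Z_t$ of the innovations, $Z_{t,\{s\}}$ denotes the result of replacing $\varepsilon_s$ by an independent copy. The functional dependence measure \citep{Wu} of the $i$-th coordinate at lag $s\ge0$ is $\delta_{s,i}=\sup_t(\E|X_{ti}-X_{ti,\{t-s\}}|^2)^{1/2}$. We list the assumptions of MC with their original numbering.

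\begin{assumption}\label{a:dep}
For some constants $C_F,C_X>0$ and $\gamma_1\in(0,2)$, we have $\sum_{s\ge m}\delta_{s,i}\le C_X\exp(-C_Fm^{\gamma_1})$ for all $m\ge0$ and $1\le i\le p$.
\end{assumption}

\begin{assumption}\label{a:mix}
The series is continuously distributed, and its $\beta$-mixing coefficients satisfy $\beta(m)\le C_\beta m^{-\gamma_2}$ for some constants $C_\beta>0$ and $\gamma_2\ge1$.
\end{assumption}

\begin{assumption}\label{a:ker}
The function $h_0$ is even, bounded and Lipschitz with constant $C_h$.
\end{assumption}

\begin{assumption}\label{a:cp}
(i) $G/\log n\to\infty$ and $\theta_{j+1}-\theta_j\ge2G$ for $0\le j\le q$. \\
(ii) $\sqrt{G/\log n}\,\min_{j\in\mc I_\ell}d_\ell^{(j)}\to\infty$.
\end{assumption}

Theorem~1 of MC asserts that under Assumptions~\ref{a:dep}--\ref{a:cp}, with $\zeta=c_\zeta\sqrt{\log(n)/G}$, there is a constant $c_0$ for which
\begin{equation}\label{eq:MC}
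\p\Big(\wh q_\ell=q_\ell,\ \max_{j\in\mc I_\ell}\min_{\wh\theta\in\wh\Theta_\ell}d_\ell^{(j)}|\wh\theta-\theta_j|\le c_0\sqrt{G\log n}\Big)\to1 .
\end{equation}
Set $\gamma=\min(\gamma_1,1)$ and $\lambda_n=(\log n)^{1/\gamma}$, and consider the condition
\begin{equation}\label{eq:band}
\lambda_n=O\big(\sqrt{G\log n}\big).
\end{equation}
When $\gamma_1\ge1$, it follows from Assumption~\ref{a:cp}~(i). When $\gamma_1<1$, it requires $G$ to be at least of order $(\log n)^{2/\gamma_1-1}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:dep}, \ref{a:ker}, \ref{a:cp} and condition~\eqref{eq:band} hold, and let $\zeta=c_\zeta\sqrt{\log(n)/G}$ with any constant $c_\zeta>0$. There is a constant $c_1$, determined by $C_F$, $C_X$, $\gamma_1$, $p$, $\ell$ and $h$, such that for all large $n$,
\[
\p\Big(\wh q_\ell=q_\ell,\ \max_{j\in\mc I_\ell}\min_{\wh\theta\in\wh\Theta_\ell}d_\ell^{(j)}|\wh\theta-\theta_j|\le c_1\lambda_n\Big)\ge1-\frac5n .
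\]
In particular, \eqref{eq:MC} holds for every $c_0>c_1\limsup_n\lambda_n/\sqrt{G\log n}$.
\end{theorem}

The limit superior vanishes if $\gamma_1\ge1$, and also if $G/(\log n)^{2/\gamma_1-1}\to\infty$. In these cases \eqref{eq:MC} holds for every $c_0>0$, whatever the lag and the kernel. The next theorem shows that \eqref{eq:band} cannot be weakened.

\begin{theorem}\label{thm:lower}
Let $\gamma_1\in(0,1)$, and let $G\le n/2$ satisfy $G/\log n\to\infty$ but not~\eqref{eq:band}. Take $p=1$, $\ell=0$ and a Gaussian kernel. For any estimator $\wh\Theta_0$ based on $X_1,\ldots,X_n$, there is a sequence of models~\eqref{eq:model} satisfying Assumptions~\ref{a:dep}--\ref{a:cp} under which \eqref{eq:MC} fails for every $c_0$.
\end{theorem}

\begin{remark}\label{rem:bandwidth}
Step~1 of the proof in MC requires that $nG^2\exp\{-c(zG)^{2\gamma_1/(2+\gamma_1)}\}\to0$ with $z$ of order $\sqrt{\log(n)/G}$. This forces $G$ to be at least of order $(\log n)^{2/\gamma_1}$. Throughout that range, Theorem~\ref{thm:main} gives \eqref{eq:MC} for all $c_\zeta,c_0>0$.
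\end{remark}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of main results}

\subsection{Proof of Lemma~\ref{lem:embed}}

The first identity follows from \eqref{eq:kernel} and $|e^{\imath a}-e^{\imath b}|^2=2-2\cos(a-b)$. Since $\Phi(0)=0$, it also shows that $\Phi$ is a bounded continuous map into $\mc H$. The second identity holds because $\mu^{(j)}=\phi_\ell^{(j)}-1$. For the last, write
\[
h(x,y)=\langle\Phi(x),\Phi(y)\rangle+h_0(0)-\tfrac12\|\Phi(x)\|^2-\tfrac12\|\Phi(y)\|^2 .
\]
When $\sum_ta_t=0$, only the first term contributes to the double sum. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Step~1 splits $A_k$ into a triangular signal and a remainder. Step~2 shows that the detector, when above the threshold, increases on moving towards a change point. Step~3 counts the estimators. As in the scalar analysis of \cite{CK}, we work on one event which controls the noise over all intervals. Write $T(k)=T_\ell(G,k)$ and $d_j=d_\ell^{(j)}$.

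\paragraph{Step 1.}
Let $\kappa=2\sup|h|^{1/2}$. By Lemma~\ref{lem:embed} and Assumption~\ref{a:ker},
\[
\|\Phi(x)-\Phi(y)\|^2\le\min(\kappa^2,\,2C_h\|x-y\|).
\]
Hence $d_j\le\kappa^2$, and $e_t=\Phi(Y_t)-\E\Phi(Y_t)$ satisfies $\|e_t\|\le\kappa$. For $m\ge1$, let a prime denote the replacement of $\varepsilon_{t+\ell-m+1}$ by an independent copy. This affects $X_{t+\ell}$ at lag $m-1$, and $X_t$ at lag $m-1-\ell$ if that is non-negative. Either lag $s$ satisfies $s^{\gamma_1}\ge s^\gamma\ge m^\gamma-\ell-1$, so Assumption~\ref{a:dep} gives
\[
\E\|e_t-e_t'\|^2\le2C_h\,\E\|Y_t-Y_t'\|\le4pC_hC_X\exp\{C_F(\ell+1-m^\gamma)\}.
\]
Thus Lemma~\ref{lem:tail} applies to $Z_{t+\ell}=e_t/\kappa$. Take $x=3\log n$ there, and a union bound over at most $n^2$ intervals. With probability at least $1-5/n$,
\begin{equation}\label{eq:event}
\Big\|\sum_{t\in I}e_t\Big\|\le C_0\big(\sqrt{|I|\log n}+\lambda_n\big)\quad\text{for all intervals } I\subset\{1,\ldots,n-\ell\}.
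\end{equation}
The rest of the proof is deterministic on this event. The constants $C_0$, and $C$ below, depend only on the quantities listed in the theorem.

Set $\mu_t=\mu^{(j)}$ for $\theta_j<t\le\theta_{j+1}$. Since the change points are at least $2G$ apart,
\begin{equation}\label{eq:tent}
M_k:=\sum_{t=k+1}^{k+G}(\mu_t-\mu_{t-G})=
\begin{cases}(G-|k-\theta_j|)\,\psi_j&\text{if } |k-\theta_j|<G \text{ for some } 1\le j\le q,\\0&\text{otherwise.}\end{cases}
\end{equation}
The sum $A_k$ has $\ell$ fewer terms than $M_k$, and at most $\ell$ of the pairs $Y_t$ appearing in it straddle a change point. Hence $\|\E A_k-M_k\|\le2\ell\kappa$. Next, $A_k-\E A_k$ is a difference of two interval sums of $e_t$, each of length $G-\ell$. Shifting $k$ by $r$ moves their four endpoints, and so changes $A_k-\E A_k$ by four signed interval sums of length $r$. By \eqref{eq:event}, the remainder $R_k=A_k-M_k$ therefore satisfies
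\begin{equation}\label{eq:noise}
\|R_k\|\le C\big(\sqrt{G\log n}+\lambda_n\big),\qquad\|R_k-R_{k'}\|\le C\big(\sqrt{|k-k'|\log n}+\lambda_n\big).
\end{equation}

Put $c_1=\max(16C^2,4C\kappa)$ and $\rho_j=c_1\lambda_n/d_j$ for $j\in\mc I_\ell$. By \eqref{eq:band} and Assumption~\ref{a:cp}, we have $\|R_k\|=O(\sqrt{G\log n})=o(G\sqrt\zeta)$, $\zeta=o(d_j)$ and $\rho_j=o(G)$, uniformly in $k$ and $j\in\mc I_\ell$. So for large $n$,
\begin{equation}\label{eq:large}
3\|R_k\|\le(G-\ell)\sqrt\zeta,\qquad d_j\ge4\zeta,\qquad2\rho_j+1<\min(\eta,1-\eta)\,G .
\end{equation}

\paragraph{Step 2.}
We claim the following.
\begin{quote}
If $T(k)>\zeta$, then $|k-\theta_j|<G$ for some $j\in\mc I_\ell$. If in addition $|k-\theta_j|>\rho_j$, then moving $k$ by $r=\lfloor\rho_j\rfloor+1$ towards $\theta_j$ strictly increases $T$.
\end{quote}
By \eqref{eq:norm} and \eqref{eq:large}, $T(k)>\zeta$ implies $\|A_k\|>3\|R_k\|$. The unit vector $v=A_k/\|A_k\|$ then satisfies
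\[
\langle v,M_k\rangle\ge\|A_k\|-\|R_k\|>\tfrac12(\|A_k\|+\|R_k\|)\ge\tfrac12\|M_k\|.
\]
In particular $M_k\ne0$. By \eqref{eq:tent}, $|k-\theta_j|<G$ for some $j\in\mc I_\ell$, and $\langle v,\psi_j\rangle>\sqrt{d_j}/2$.

Now suppose $|k-\theta_j|>\rho_j$ and let $k'$ be the moved point. As $r\le|k-\theta_j|$, we have $M_{k'}-M_k=r\psi_j$, and \eqref{eq:noise} gives
\[
\|A_{k'}\|-\|A_k\|\ge\langle v,A_{k'}-A_k\rangle\ge\tfrac12r\sqrt{d_j}-C\sqrt{r\log n}-C\lambda_n .
\]
The right-hand side is positive. Indeed, $rd_j>16C^2\log n$ gives $C\sqrt{r\log n}<r\sqrt{d_j}/4$, while $rd_j>4C\kappa\lambda_n$ and $\sqrt{d_j}\le\kappa$ give $C\lambda_n<r\sqrt{d_j}/4$. This proves the claim.

\paragraph{Step 3.}
Since $\lfloor\rho_j\rfloor+1<\eta G$, the claim and \eqref{eq:rule} show that every estimator lies within $\rho_j$ of $\theta_j$ for some $j\in\mc I_\ell$. Two estimators within $\rho_j$ of the same $\theta_j$ are less than $\eta G$ apart, so they coincide by \eqref{eq:rule}.

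Conversely, fix $j\in\mc I_\ell$ and let $k$ be the leftmost maximiser of $T$ on $[\theta_j-G,\theta_j+G]$. By \eqref{eq:large}, $\|A_{\theta_j}\|\ge G\sqrt{d_j}-\|R_{\theta_j}\|>G\sqrt\zeta$, so $T(k)\ge T(\theta_j)>\zeta$. All other change points are at distance at least $G$ from $k$, so the claim forces $|k-\theta_j|\le\rho_j$. The $\eta G$-neighbourhood of $k$ then lies inside $[\theta_j-G,\theta_j+G]$, and hence $k\in\wh\Theta_\ell$.

Thus $\wh\Theta_\ell$ consists of exactly one point within $\rho_j=c_1\lambda_n/d_j$ of each $\theta_j$, $j\in\mc I_\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

This construction plays no part in the proof of Theorem~\ref{thm:main}. Let $\varepsilon_t=(U_t,V_t)$ have independent coordinates, with $U_t\sim\mc N(0,1)$ and $\p(V_t>s)=\exp(-s^{\gamma_1})$ for $s\ge0$. Define
\[
X_t^{(j)}=U_t+W_t\,\mathbb I\{j\text{ is odd}\},\quad\text{where}\quad W_t=\prod_{s\ge1}\mathbb I\{V_{t-s}\le s\}.
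\]
Since $\p(W_t=1)=\prod_{s\ge1}(1-e^{-s^{\gamma_1}})>0$, all changes have the same fixed size $d>0$.

We have $\delta_{0,1}^2=2$ and $\delta_{s,1}^2\le2e^{-s^{\gamma_1}}$ for $s\ge1$, so Assumption~\ref{a:dep} holds with $C_F=1/4$. The observations have a joint density. Deleting the factors that involve $V_u$, $u\le t$, turns $(X_{t'})_{t'\ge t+m}$ into a sequence independent of $(\varepsilon_u)_{u\le t}$, and alters it with probability at most $\sum_{s\ge m}e^{-s^{\gamma_1}}$. Hence $\beta(m)$ is at most twice this sum, and Assumption~\ref{a:mix} holds. None of the constants depends on the change locations.

As \eqref{eq:band} fails, $\lambda_n/\sqrt{G\log n}\to\infty$ along a subsequence, on which $G$ is at most polylogarithmic. Take $q=0$ off this subsequence. For large $n$ on it, set
\[
r=\big\lfloor\min\{G,(\tfrac12\log n)^{1/\gamma_1}\}\big\rfloor,\qquad q=\lfloor n/(3G)\rfloor-1,\qquad\theta_j=3Gj+r\omega_j,
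\]
where $\omega\in\{0,1\}^q$. Then Assumption~\ref{a:cp} holds for every $\omega$, and $r/\sqrt{G\log n}\to\infty$.

The events $\{V_{3Gj}>r\}$, $1\le j\le q$, are independent and each has probability at least $n^{-1/2}$. So with probability tending to one, one of them occurs. Fix such a realisation of the innovations and such a $j$. Then $W_t=0$ for $3Gj<t\le3Gj+r$, so flipping $\omega_j$ leaves the data unchanged.

Say that $\wh\Theta_0$ succeeds if it has $q$ elements and lies at distance less than $r/2$ from every change point. It cannot succeed for both values of $\omega_j$, because the two configurations together contain $q+1$ points at mutual distance at least $r$. Hence it succeeds for at most half of all $\omega$. Averaging over the innovations, some $\omega$ has success probability at most $1/2+o(1)$. For any $c_0$, the event in \eqref{eq:MC} implies success once $c_0\sqrt{G\log n}<dr/2$, which holds for large $n$. \qed

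\section{Supporting lemmas}

The first lemma is a form of the classical inequality of \cite{PS}; see also \cite{Pinelis}. We include its standard proof.

\begin{lemma}\label{lem:cosh}
If $\xi_1,\ldots,\xi_r$ are independent, centred random elements of $\mc H$ with $\|\xi_i\|\le1$, then $\E\cosh\|\sum_i\xi_i\|\le\exp(2\sum_i\E\|\xi_i\|^2)$.
\end{lemma}

\begin{proof}
Fix $y,\xi\in\mc H$ with $\|\xi\|\le1$. Let $\tau(u)=\|y+u\xi\|$ and $f=\cosh\tau$, which is smooth as a power series in $\tau^2$. Where $\tau>0$, we have $\tau''\ge0$ and $\tau'^2+\tau\tau''=\|\xi\|^2$. Since $\sinh\tau\le\tau\cosh\tau$,
\[
f''=\tau'^2\cosh\tau+\tau''\sinh\tau\le\|\xi\|^2\cosh\tau\le e\|\xi\|^2\cosh\|y\|\quad\text{on }[0,1],
\]
and the bound extends to a zero of $\tau$ by continuity. As $f'(0)$ is linear in $\xi$, Taylor's formula yields $\E\cosh\|y+\xi_i\|\le(1+2\E\|\xi_i\|^2)\cosh\|y\|$. Apply this conditionally to each summand in turn.
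\end{proof}

In the next lemma, the telescoping over memory lengths is as in \cite{LXW}, and the block length is tuned to the deviation level as in \cite{Win}. The remote past is handled by a Vitali-type selection of disjoint intervals, followed by a union bound over such selections.

\begin{lemma}\label{lem:tail}
Let $I$ be an interval of $N$ integers. For $t\in I$, let $Z_t$ be a centred $\mc H$-valued function of $(\varepsilon_s)_{s\le t}$ with $\|Z_t\|\le1$. Suppose that for some $K,a>0$ and $\gamma\in(0,1]$,
\[
\E\|Z_t-Z_{t,\{t-m+1\}}\|^2\le\sigma_m^2:=K\exp(-2am^\gamma)\quad\text{for all } t\in I,\ m\ge1 .
\]
Then there is $C=C(K,a,\gamma)$ such that for all $x\ge1$,
\[
\p\Big\{\Big\|\sum_{t\in I}Z_t\Big\|>C\big(\sqrt{Nx}+x^{1/\gamma}\big)\Big\}\le5e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $Z_t^{[m]}=\E(Z_t\mid\varepsilon_s,\,t-m<s\le t)$. Then $\|Z_t^{[m]}\|\le1$, $Z_t^{[0]}=0$, and $Z_t^{[m]}\to Z_t$ almost surely by martingale convergence. The increments
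\[
D_{t,m}:=Z_t^{[m]}-Z_t^{[m-1]}=\E\big(Z_t-Z_{t,\{t-m+1\}}\mid\varepsilon_s,\,t-m<s\le t\big)
\]
satisfy $\E\|D_{t,m}\|^2\le\sigma_m^2$ by Jensen's inequality. We cut the memory at $b=\lceil\sqrt{N/x}\,\rceil$, so that $N/b^2\le x$.

\smallskip
\emph{Recent past.} For fixed $m$, the $D_{t,m}$ are orthogonal in $t$. Indeed, $D_{t,m}$ has mean zero given $(\varepsilon_s)_{s>t-m+1}$, and these innovations determine $D_{t',m}$ for $t'>t$. Split $I$ into consecutive blocks $B$ of length $b$, the last possibly shorter, and set
\[
S_B=\sum_{t\in B}Z_t^{[b]}=\sum_{m=1}^b\sum_{t\in B}D_{t,m}.
\]
Then $\E S_B=0$ and $\|S_B\|\le b$. By Minkowski's inequality, $\E\|S_B\|^2\le C_1|B|$ with $C_1=(\sum_m\sigma_m)^2$. The odd-numbered blocks involve disjoint sets of innovations, so Lemma~\ref{lem:cosh} gives
\[
\E\cosh\Big\|\sum_{B\text{ odd}}S_B/b\Big\|\le\exp(2C_1N/b^2)\le e^{2C_1x}.
\]
The same holds for the even-numbered blocks. By Markov's inequality, with probability at least $1-4e^{-x}$,
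\begin{equation}\label{eq:recent}
\Big\|\sum_{t\in I}Z_t^{[b]}\Big\|\le2(2C_1+1)\,bx .
\end{equation}

\smallskip
\emph{Remote past.} Consider the integer intervals $J=(t-m,t]$ with $t\in I$ and $m>b$, and call $J$ \emph{bad} if $\|D_{t,m}\|>m^{-2}$. This event depends only on $(\varepsilon_s)_{s\in J}$ and has probability at most $m^4\sigma_m^2$. Let $Q$ be the number of $t\in I$ that are right endpoints of bad intervals. For every other $t\in I$ we have $\|Z_t-Z_t^{[b]}\|\le\sum_{m>b}m^{-2}\le1/b$. Hence
\begin{equation}\label{eq:remote}
\sum_{t\in I}\|Z_t-Z_t^{[b]}\|\le N/b+2Q\le bx+2Q .
\end{equation}

Select a bad interval $(t-m,t]$ with $t$ as large as possible, and repeat among the bad intervals whose right endpoint is at most $t-m$. This produces a finite family of disjoint bad intervals which covers all $Q$ endpoints. Since $\gamma\le1$, the sum of $|J|^\gamma$ over this family is at least $Q^\gamma$. Disjoint intervals are bad independently. Summing over all finite disjoint families $\mc J$, including the empty one, we obtain
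\[
\E e^{aQ^\gamma}\le\sum_{\mc J}\prod_{J\in\mc J}e^{a|J|^\gamma}\p(J\text{ is bad})
\le\prod_J\big\{1+e^{a|J|^\gamma}\p(J\text{ is bad})\big\}
\le\exp\Big(NK\sum_{m>b}m^4e^{-am^\gamma}\Big).
\]
The last exponent is at most $C_2N/b^2\le C_2x$, where $C_2=K\sum_{m\ge1}m^6e^{-am^\gamma}$. By Markov's inequality, $Q\le\{(C_2+1)x/a\}^{1/\gamma}$ with probability at least $1-e^{-x}$. The lemma follows on adding \eqref{eq:recent} and \eqref{eq:remote}, since $bx\le\sqrt{Nx}+x^{1/\gamma}$.
\end{proof}

\end{document}
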